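# Uniform Fairness and Bounded Regret in Multiple-play Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker selects $K\ge2$ of $M$ independent arms at each step, must select arm $i$ at least $\lfloor c_it\rfloor$ times by every time $t$, and sees only the sum of the selected rewards. Jin, Kim and Suh (2026) asked whether regret can stay bounded in this setting. We answer the question for rewards in $[0,1]$ with distinct means and for all quotas $c\in(0,1)^M$ with $\sum_ic_i<K$.

A policy with bounded regret on all such instances exists if and only if $\sum_{j\ne i}c_j>K-1$ for every $i$. Even when this condition fails, a policy that uses the distribution of the sum has bounded regret on a weakly open and dense set of instances. Bounded regret is also achievable throughout any known one-parameter natural exponential family on $[0,1]$. For Bernoulli rewards with gap at least $\Delta$, the optimal bound is $\Theta(Ks^2\Delta^{-1}\ln(1/\Delta))$ as $\Delta\to0$, where $s\ge1$ is the largest number of arms that the quotas allow to be selected at every step. For rewards in a known finite set, we give an exact criterion separating bounded from logarithmic regret, and one policy that attains the right order in both cases.

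## 1. Introduction

A recommendation system controls which items are seen, so it is often required to give every item a minimum share of exposure. In the multiple-play multi-armed bandit (MAB) model of this task, a decision maker selects $K$ of $M$ arms at each step. *Uniform fairness* asks that arm $i$ be selected at least $\lfloor c_it\rfloor$ times by every time $t$.

The forced selections also produce data at no extra cost. Patil et al. (2020) used this to obtain regret bounded in the horizon for $K=1$. Jin et al. (2026) did so for $K\ge2$ and $0<c_i<1/(M-K+1)$. Both results observe the reward of each selected arm. Jin et al. leave open whether uniform fairness and bounded regret are compatible under *full-bandit feedback*, where only the total is reported.

The obstacle is specific to multiple plays. An optimal fair policy may select some arms at every step, and we call these arms the *core*. The means of the sums it observes do not separate one core arm from another. A step that omits a core arm would separate them, but its loss can never be recovered. To have bounded regret, a policy must verify every core arm while omitting it only finitely often.

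Our approach is to use the whole law of the sum. This law is a convolution, and a convolution often determines its factors.

The contributions are listed below. They assume independent rewards in $[0,1]$ with distinct means, and quotas in $(0,1)$ that sum to less than $K$.

(i) We determine the quotas for which one policy can have bounded regret on every instance (Theorem 3.4). For $K\ge2$, none of the quotas in the regret theorems of Jin et al. qualifies, even with rewards in $\{0,\frac12,1\}$. Sufficiently strong quotas do qualify.

(ii) We give a uniformly fair policy, Fair-FB, whose regret is always $O(\ln T)$. With no knowledge of the reward laws, its regret is bounded on a weakly open and dense set of instances. Given any one-parameter natural exponential family on $[0,1]$, its regret is bounded throughout that family (Theorems 3.2, 3.3 and 3.5).

(iii) For Bernoulli rewards, and quotas that permit a nonempty core, we find the optimal horizon-free regret bound for small gaps, up to an absolute constant (Theorem 3.6).

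(iv) For rewards in a known finite set, we prove an instance-by-instance dichotomy between $O(1)$ and $\Theta(\ln T)$ among consistent policies (Theorem 4.1).

## 2. Problem Formulation

Let $2\le K<M$. A *super-arm* is a $K$-element set $a\subseteq[M]$, with indicator vector $\mathbf 1_a$. The decision maker knows a weakly closed set $\mathcal D$ of probability laws on $[0,1]$, which may be the set of all of them. An *instance* is $\nu=(\nu_1,\dots,\nu_M)\in\mathcal D^M$, with mean vector $\theta$.

At time $t$ the decision maker selects a super-arm $Z(t)$ and observes only $\sum_{i\in Z(t)}X_i(t)$. The rewards $X_i(t)\sim\nu_i$ are independent across arms and times. Thus the feedback of $a$ has law $P_a$, the convolution of $(\nu_i)_{i\in a}$. Primes mark the quantities of a second instance $\nu'$.

Let $m_{a,t}$ and $n_{i,t}$ count the selections of super-arm $a$ and of arm $i$ up to time $t$. Throughout, the quotas satisfy
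$$0<c_i<1\ \text{ for all } i,\qquad \sum_i c_i<K.$$
A policy is *uniformly fair* if, almost surely, $n_{i,t}\ge\lfloor c_it\rfloor$ for all $i$ and $t$. Define
$$\mathcal H=\Big\{y\in[0,1]^M:\sum_iy_i=K\Big\},\qquad \mathcal X=\{x\in\mathcal H:x\ge c\}.$$
The fairness-aware regret is
$$\mathcal R_\nu(T)=T\max_{x\in\mathcal X}\theta\cdot x-\mathsf E[\theta\cdot n_T].$$
By (1) below, it differs by at most $M$ from the regret against the integer benchmark of Jin et al.

Regret is *bounded* on $\nu$ if $\sup_T\mathcal R_\nu(T)<\infty$. A policy is *consistent* if $\mathcal R_\nu(T)\le T^{o(1)}$ for every $\nu\in\mathcal D^M$.

For laws on $[0,K]$ with distribution functions $F_P$ and $F_Q$, put
$$W(P,Q)=\frac1K\int_0^K|F_P-F_Q|.$$
This distance metrizes weak convergence, and the means of $P$ and $Q$ differ by at most $KW(P,Q)$.

## 3. Fair-FB

Complete proofs are in the appendices.

### 3.1. Optimal Policy and Free Super-arms

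Call a set $S$ *affordable* if $|S|+\sum_{j\notin S}c_j\le K$. Subsets of affordable sets are affordable. Let $s\le K-1$ be the largest size of an affordable set. If $c_i<1/(M-K+1)$ for all $i$, then $s=K-1$.

Every ordering of the arms defines a *plan* $(x,S,p)$ with $x\in\mathcal X$:

- The *core* $S$ is the longest affordable prefix, and $x_i=1$ on $S$.
- The *pivot* $p$ is the next arm.
- Every later arm $j$ has $x_j=c_j$, and the pivot takes the remainder $x_p\in[c_p,1)$.

This is the three-part structure found by Jin et al., written for general quotas. Let $\rho>0$ be the least of the numbers $c_i$, $1-c_i$ and $1-x_p$, over all arms and plans.

Let $(x^*,S^*,p^*)$ be the plan of an ordering by decreasing mean, and let $\bar\theta=\theta_{p^*}$. The *gap* $\Delta$ is the least nonzero value of $|\theta_i-\bar\theta|$, or $1$ if there is none. For any vector $n$ whose coordinates sum to $KT$, subtracting $\bar\theta$ from all means gives
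$$T\theta\cdot x^*-\theta\cdot n=\sum_i(\theta_i-\bar\theta)^+(T-n_i)+\sum_i(\bar\theta-\theta_i)^+(n_i-c_iT).\tag{1}$$
Hence $x^*$ is optimal in $\mathcal X$, and it is the only optimum when the means are distinct.

Suppose the means are distinct. A super-arm is *free* if it contains $S^*$. An instance $\nu'\in\mathcal D^M$ is a *twin* of $\nu$ if $P'_a=P_a$ for every free $a$. A twin is *deceptive* if $x^*$ is not optimal for it and $\mathrm{KL}(P_a,P'_a)<\infty$ for every super-arm $a$.

**Proposition 3.1.** *Let $\nu$ have distinct means and a deceptive twin $\nu'$. Every uniformly fair policy has $\max\{\mathcal R_\nu(T),\mathcal R_{\nu'}(T)\}=\Omega(\ln T)$. If the policy is also consistent, then $\mathcal R_\nu(T)=\Omega(\ln T)$.*

### 3.2. Fair-FB Algorithm

Fair-FB is built from three components.

**Warm-up.** Fix a rational $u\in\mathcal H$ with $c_i<u_i<1$ for all $i$. By Baruah et al. (1996), there is a sequence of super-arms with $|n_{i,t}-u_it|<1$ for all $i$ and $t$. Follow it for
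$$t_0=\big\lceil(3M+1)/\min_i(u_i-c_i)\big\rceil$$
steps.

**Requests.** At each later step the policy *requests* a vector $y_t\in\mathcal H$. If $y_t=\mathbf 1_a$, it selects $a$. Otherwise it selects the $K$ largest coordinates of $d_{t-1}+y_t$. Here $d_{t_0}=0$ and $d_t=d_{t-1}+y_t-\mathbf 1_{Z(t)}$.

**Sweeps.** Take a plan $(x,S,p)$, a reference arm $q\notin S$, and a set $A\subseteq S$. The routine $\mathrm{Sweep}(x,q,A)$ lasts $\ell=\lceil3M/\rho\rceil$ steps.

For each $i\notin A\cup\{q\}$, let $b_i$ be the lexicographically first $(K-1)$-set with $S\setminus\{i\}\subseteq b_i\subseteq[M]\setminus\{i,q\}$. The sweep first requests, for each such $i$, the two *probes* $b_i\cup\{i\}$ and $b_i\cup\{q\}$. It then repeats one vector, chosen so that its $\ell$ requests sum to
$$\omega=\ell x+\sum_{i\in S\setminus A}(\mathbf 1_{\{q\}}-\mathbf 1_{\{i\}}).\tag{2}$$
Write $\mathcal B(S)$ for the set of probes when $A=S$ and $q=\min([M]\setminus S)$. All of these probes contain $S$.

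> **Algorithm 1: Fair-FB.** Input: $c$ and $\mathcal D$.
>
> Run the warm-up. Then, in epochs $k=1,2,\dots$, with $N_k=2^{2^k}$:
>
> 1. **Learn**, only if $k=1$ or the previous test failed. Start from any plan $(x,S,p)$ and $A=\emptyset$. For phases $r=2,4,8,\dots,N_k$:
>    - Run $\mathrm{Sweep}(x,p,A)$ $r$ times. For $i\notin A\cup\{p\}$, let $\hat\theta_i$ be the average over these sweeps of the feedback of $b_i\cup\{i\}$ minus that of $b_i\cup\{p\}$. Set $\hat\theta_p=0$.
>    - Order the arms with $A$ first and the rest by decreasing $\hat\theta$. Replace $(x,S,p)$ by the plan of this ordering.
>    - Using the new plan, add to $A$ every $i\in S\setminus A$ with $\hat\theta_i-\hat\theta_p>2\epsilon_r$, where $\epsilon_r=\sqrt{2K\ln N_k/r}$.
> 2. **Hold.** Run $\mathrm{Sweep}(x,\min([M]\setminus S),S)$ $N_k$ times. For $a\in\mathcal B(S)$, let $\hat P_a$ be the empirical law of its feedback, using one observation per sweep.
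> 3. **Test.** Call $\nu'\in\mathcal D^M$ *plausible* if $W(P'_a,\hat P_a)\le w_k=\sqrt{2\ln N_k/N_k}$ for all $a\in\mathcal B(S)$. The test passes if $x$ is optimal for every plausible $\nu'$.

The set $A$ is always affordable, so it stays inside the core when the plan changes. The algorithm uses neither the horizon nor the gap.

**Theorem 3.2.** *Every request of Fair-FB lies in $\mathcal H$, and Fair-FB is uniformly fair.*

*Sketch of Proof:* The warm-up gives each arm a surplus of $3M$ selections. A sweep borrows less than $2M$ and repays it. Rounding borrows less than $M$. □

For an instance with distinct means, define the *margin*
$$\kappa=\inf\Big\{\max_{a\in\mathcal B(S^*)}W(P_a,P'_a):\ \nu'\in\mathcal D^M,\ x^*\text{ is not optimal for }\nu'\Big\},$$
with $\inf\emptyset=1$. For other instances set $\kappa=0$.

**Theorem 3.3.** *Let $\Lambda=3+\ln\min\{T,K/(\kappa\Delta)\}$. There is an absolute constant $C$ such that, for every $\nu\in\mathcal D^M$ and every $T$, Fair-FB satisfies*
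$$\mathcal R_\nu(T)\le C\,\frac{Ks\Lambda}{\Delta}+C\,\frac{M^3K^2\ln\Lambda}{\rho\Delta}+Kt_0 .$$
*In particular, its regret is always $O(\ln T)$, and it is bounded whenever $\kappa>0$.*

*Sketch of Proof:* The leading cost of learning in epoch $k$ is $O(Ks\ln N_k/\Delta)$. Once $N_k$ exceeds a fixed power of $K/(\kappa\Delta)$, the test fails so rarely that the remaining costs are summable. □

### 3.3. Conditions for Bounded Regret

**Theorem 3.4.** *Let $\mathcal D$ contain all laws on $[0,1]$. A uniformly fair policy with bounded regret on every instance with distinct means exists if and only if $s=0$, that is,*
$$\sum_{j\ne i}c_j>K-1\quad\text{for every }i.$$
*If $s\ge1$, there are two instances with distinct means, supported on $K-s+2$ equally spaced points, on which the larger of the two regrets of every uniformly fair policy is $\Omega(\ln T)$.*

When $c_i<1/(M-K+1)$ for all $i$, three reward values therefore rule out a full-bandit version of the regret theorems of Jin et al. The next result shows that much of their conclusion still holds.

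**Theorem 3.5.** *For all quotas as in Section 2, the following hold.*

*(a) Let $\mu$ be a law on $[0,1]$ that is not a point mass. Let $\mathcal D$ be the weak closure of the family $\mu_\eta(dx)\propto e^{\eta x}\mu(dx)$, $\eta\in\mathbb R$. Then Fair-FB has bounded regret on every instance with distinct means.*

*(b) Let $\mathcal D$ contain all laws on $[0,1]$. Then Fair-FB has bounded regret on a weakly open and dense subset of $\mathcal D^M$. This subset contains every Bernoulli instance with distinct means in $(0,1)$.*

*Sketch of Proof:* In (a), two different factorizations would force the Laplace transform of $\mu$ to have too many zeros on a horizontal line. In (b), laws on rationally independent points correspond to linear polynomials, whose products factor uniquely. Compactness then gives $\kappa>0$. □

Part (a) covers, for example, Bernoulli, scaled binomial and truncated exponential rewards.

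For Bernoulli rewards we can also find the best possible bound. Let $\mathcal R^*(\Delta)$ be the infimum, over uniformly fair policies, of $\sup_\nu\sup_T\mathcal R_\nu(T)$. Here $\nu$ ranges over Bernoulli instances with distinct means and gap at least $\Delta$.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for all $M,K,c$ with $s\ge1$ and all sufficiently small $\Delta$ (depending on $M,K,c$),*
$$\frac1{150}\,\frac{Ks^2}{\Delta}\ln\frac1\Delta\ \le\ \mathcal R^*(\Delta)\ \le\ C\,\frac{Ks^2}{\Delta}\ln\frac1\Delta .$$
*Fair-FB, with $\mathcal D$ the Bernoulli laws, attains the upper bound without knowing $\Delta$.*

*Sketch of Proof:* The margin is at least of order $\Delta^{s+1}$, and moment matching shows that it can be as small as $\Delta^{\Omega(s)}$. In the worst case, free feedback therefore suffices only from time $\Delta^{-\Theta(s)}$ on. Until then, each of $\Theta(s)$ core arms costs order $K/\Delta$ per unit of logarithmic time. □

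For the quotas $c_i<1/(M-K+1)$, the rate is $K^3\Delta^{-1}\ln(1/\Delta)$. It depends neither on $M$ nor on the sizes of the quotas.

## 4. Fair-FB-A

An instance may have $\kappa=0$ and yet no deceptive twin. Some twin may tie a core arm with the pivot, or may be refutable by a single observation. When $\mathcal D$ consists of all laws on a finite set, two changes to Algorithm 1 handle these instances. We call the result Fair-FB-A (Audited).

1) Learning in epoch $k$ is preceded by an *audit*. Let $\ell'=\lceil1/\min_i\min\{u_i,1-u_i\}\rceil$. For each super-arm $a$, repeat the following block $2^k$ times: request $a$ once, then request $(\ell'u-\mathbf 1_a)/(\ell'-1)\in\mathcal H$ for $\ell'-1$ steps. Let $O_k$ be the set of pairs (super-arm, feedback) seen in the audits of epochs $1,\dots,k$.

2) A plausible instance must also have $P'_a(\{y\})\ge1/k$ for all $(a,y)\in O_k$. The test passes if $\theta'\cdot x$ is within $1/k$ of the optimal value for every plausible $\nu'$.

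**Theorem 4.1.** *Let $\mathcal D$ consist of all laws on a finite subset of $[0,1]$. Fair-FB-A is uniformly fair and has regret $O(\ln T)$ on every instance. For an instance $\nu$ with distinct means:*

*(a) If $\nu$ has no deceptive twin, Fair-FB-A has bounded regret on $\nu$.*

*(b) Otherwise, every consistent uniformly fair policy has regret $\Omega(\ln T)$ on $\nu$.*

## 5. Numerical Examples

These examples are exact consequences of the theorems and involve no simulation. They use $M=8$, $K=3$ and a mean vector from the experiments of Jin et al.,
$$\theta=(0.9,\,0.85,\,0.8,\,0.5,\,0.45,\,0.4,\,0.35,\,0.3).$$

**Clicks.** With $c_i=0.1$, the core is $\{1,2\}$ and the pivot is arm 3. For Bernoulli rewards, regret is bounded by Theorem 3.5.

**Three-level ratings.** Keep the quotas and the means, and give every arm support $\{0,\frac12,1\}$. Let arm 1 be the average of two independent coins with biases $0.98$ and $0.82$. Let arm 2 use biases $0.97$ and $0.73$.

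Regrouping the coins as $(0.98,0.97)$ and $(0.82,0.73)$ preserves the law of $X_1+X_2$. It also lowers the mean of arm 2 to $0.775<0.8$. This is a deceptive twin, so consistent fair policies have regret $\Omega(\ln T)$. The two generating polynomials have simple negative roots, so the same holds for all nearby three-level instances.

**Stronger quotas.** With $c_i=0.3$ we have $7\cdot0.3>K-1$. Fair-FB now has bounded regret on the same three-level instance.

## 6. Related Work

Minimum-share constraints were studied by Li et al. (2019), Patil et al. (2020), Liu et al. (2022) and Jin et al. (2026). All four observe individual rewards. Liu et al. obtain bounded regret with asymptotic fairness. Jin et al. are the closest to our work and supply both the model and the question. Sharma et al. (2026) consider full-bandit feedback with a different, merit-based notion of fairness.

Without quotas, Rejwan and Mansour (2020) obtain regret $O(MK\ln T/\Delta)$ from sum feedback, where $\Delta$ is the gap between the $K$th and $(K+1)$th means. Our learning stage borrows their device of keeping accepted arms in every later query.

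Twins are the confusing instances of Graves and Lai (1997) and Combes et al. (2017), adapted to quotas. The general principle that regret can be bounded when optimal actions exclude the alternatives appears in Lattimore and Munos (2014) and Jun and Zhang (2020). In linear models it suffices that the optimal actions span the parameter space (Hao et al., 2020). Our free super-arms span only $M-|S^*|$ dimensions, so that condition fails whenever the core is nonempty.

The warm-up is the proportionate-fair schedule of Baruah et al. (1996). Largest-deficit rounding and the prefix-sum invariant of Lemma B.1 follow the style of the carpool literature (Coppersmith et al., 2011). Factoring probability laws through the zeros of their transforms is classical (Linnik and Ostrovskii, 1977). The expansion and the moment matching in Appendix F follow Roos (2000) and Daskalakis and Papadimitriou (2015).

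## 7. Summary

For independent $[0,1]$ rewards with distinct means, uniform fairness is compatible with bounded full-bandit regret on all instances exactly when the quotas allow no arm to be selected at every step. For the other quotas in Section 2, the answer depends on how the laws of the free super-arms factor. Regret can be bounded on an open dense set and within any known natural exponential family on $[0,1]$, although three reward values can already force logarithmic regret.

Two questions remain. For infinite reward sets, we have not classified the instances that have zero margin and no deceptive twin. We also make no claim about the running time of the tests.

## A. Proof of Proposition 3.1

Put $g(a)=\sum_{i\in S^*\setminus a}(\theta_i-\bar\theta)$. When the means are distinct, $g(a)\ge\Delta$ for every super-arm $a$ that is not free.

**Lemma A.1.** *Let $\nu$ have distinct means. Suppose $\nu'$ satisfies $\theta'_{p^*}-\theta'_i\ge\delta$ for some $i\in S^*$, where $0<\delta\le\Delta$. Then every uniformly fair policy satisfies*
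$$\sum_a\mathsf E_\nu[m_{a,T}]\,g(a)\le\mathcal R_\nu(T)+M,\tag{3}$$
$$\sum_a\mathsf E_\nu[m_{a,T}]\,\mathrm{KL}(P_a,P'_a)\ge\ln\frac{\rho\delta T}{4(\mathcal R_\nu(T)+\mathcal R_{\nu'}(T)+3M)}.\tag{4}$$

*Proof.* Let $\hat R$ and $\hat R'$ be the values of (1) at $n=n_T$ for $\nu$ and for $\nu'$. By fairness, each arm contributes at least $-1$ to either. The first sum in $\hat R$ equals $\sum_am_{a,T}g(a)$, which gives (3).

Let $\mathcal E=\{\|n_T-Tx^*\|_\infty\ge\rho T/2\}$. The coordinates of $n_T-Tx^*$ sum to zero, so
$$\hat R+2M\ge\Delta\sum_{j\ne p^*}|n_{j,T}-Tx_j^*|\ge\Delta\|n_T-Tx^*\|_\infty\ge\tfrac12\rho\delta T\,\mathbf 1_{\mathcal E}.$$
Outside $\mathcal E$, both $n_{i,T}-c_iT$ and $T-n_{p^*,T}$ are at least $\rho T/2$. Since $(\theta'_{p^*}-\bar\theta')^++(\bar\theta'-\theta'_i)^+\ge\delta$, we get
$$\hat R'+M\ge\tfrac12\rho\delta T\,\mathbf 1_{\mathcal E^c}.$$

The left side of (4) is the divergence $D_T$ between the laws of the two histories. The Bretagnolle–Huber inequality gives $\mathsf P_\nu(\mathcal E)+\mathsf P_{\nu'}(\mathcal E^c)\ge\frac12e^{-D_T}$. (See Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2.) Taking expectations in the two displays and adding gives (4). □

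Now let $\nu'$ be a deceptive twin. For any non-core arm $j\ne p^*$, there are two free super-arms that differ only by exchanging $j$ and $p^*$. Hence $\theta'_j-\theta'_{p^*}=\theta_j-\theta_{p^*}<0$. Since $x^*$ is not optimal for $\nu'$, some core arm $i$ must have $\theta'_i<\theta'_{p^*}$. So the lemma applies for some $\delta>0$.

Let $D=\max_a\mathrm{KL}(P_a,P'_a)<\infty$. It is positive because the means of all super-arms determine $\theta$. We have $\mathrm{KL}(P_a,P'_a)\le Dg(a)/\Delta$ for every $a$. Thus (3) and (4) yield
$$\frac D\Delta\big(\mathcal R_\nu(T)+M\big)\ge\ln\frac{\rho\delta T}{4(\mathcal R_\nu(T)+\mathcal R_{\nu'}(T)+3M)}.$$
Both claims follow. □

## B. Proof of Theorem 3.2

**Lemma B.1.** *For any sequence of requests in $\mathcal H$, we have $\|d_t\|_\infty\le M-1$.*

*Proof.* The coordinates of $d_t$ sum to zero. Let $G_t(j)$ be the sum of the $j$ largest. We prove $G_t(j)\le j(M-j)$ by induction on $t$. The cases $j=1$ and $j=M-1$ then give the lemma.

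An integral request leaves $d_t$ unchanged, so suppose $y_t$ is not integral. Let $j\in\{0,\dots,M\}$ maximize $G_t(j)-j(M-j)$. If $j\in\{0,M\}$, the maximum is zero.

Otherwise, comparing $j$ with $j\pm1$ shows that the $j$th largest coordinate of $d_t$ exceeds the next by at least 2. The set $U$ of the top $j$ coordinates of $d_t$ is then also the unique top-$j$ set of $d_t+\mathbf 1_{Z(t)}=d_{t-1}+y_t$. Hence
$$|Z(t)\cap U|=\min\{j,K\}\ge\sum_{i\in U}y_{t,i}.$$
It follows that $G_t(j)\le\sum_{i\in U}d_{t-1,i}\le j(M-j)$. □

Consider a sweep with $h<2M$ probes, and let $y$ be its repeated vector. The coordinates of $y$ sum to $K$. An arm of $A$ occurs in all $h$ probes, and an arm of $S\setminus A$ occurs in $h-1$ of them. By (2), $y_i=1$ in both cases.

For $j\notin S$ we have $\rho\le x_j\le1-\rho$, so
$$h\le3M\le\omega_j\le\ell-3M+K\le\ell-h.$$
This gives $0\le y_j\le1$, and so $y\in\mathcal H$. Since $\ell-1\ge\ell c_i$ for all $i$, we also have $\omega/\ell\in\mathcal X$.

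During the warm-up, $n_{i,t}>c_it-1$, so $n_{i,t}\ge\lfloor c_it\rfloor$. At its end, $n_{i,t_0}\ge c_it_0+3M$.

Within a sweep, consider the total requested for arm $i$ minus $c_i$ times the elapsed time. It is at least $-h$ during the probes, affine in time afterwards, and nonnegative at the end. It therefore never falls below $-2M$. By Lemma B.1, for all $t\ge t_0$,
$$n_{i,t}\ge c_it+3M-2M-(M-1)>c_it.\qquad\square$$

## C. Proof of Theorem 3.3

In this appendix, $O(\cdot)$ hides only absolute constants. Define the *cost* of a sweep as
$$\theta\cdot(\ell x^*-\omega)=\ell\,\theta\cdot(x^*-x)+\sum_{i\in S\setminus A}(\theta_i-\theta_q).\tag{5}$$
It lies in $[0,K\ell]$, because $\omega/\ell\in\mathcal X$. By Lemma B.1, the regret is at most $Kt_0+M^2+K\ell$ plus the expected cost of all epochs begun by time $T$.

**Lemma C.1.** *Condition on any history after which epoch $k$ includes learning. The expected cost of the epoch is at most*
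$$\Gamma_k=O\big((Ks\ln N_k+MK^2\ell)/\Delta\big).$$
*If $2\epsilon_{N_k}<\Delta$, the plan held in this epoch is optimal except with probability $O(M/N_k)$.*

*Proof.* Let $e_r$ be the largest error of the estimates $\hat\theta_i$ of $\theta_i-\theta_p$ in phase $r$, where $p$ is the reference arm of that phase. Each estimate is a sum of $2Kr$ independent terms, each with range at most $1/r$. Hoeffding's inequality gives
$$\mathsf P(e_r\ge\epsilon)\le2Me^{-r\epsilon^2/K}.\tag{6}$$

Let $\mathcal G$ be the event that $e_r\le\epsilon_r$ in all $2^k$ phases. Then $\mathsf P(\mathcal G^c)\le2M2^kN_k^{-2}\le2M/N_k$. The epoch has at most $3N_k$ sweeps, so $\mathcal G^c$ contributes $O(MK\ell)$. The first phase costs at most $2K\ell$. We work on $\mathcal G$ from now on.

*Accepted arms.* When $i$ joins $A$, every arm outside the current core has mean below $\theta_i$. So $\{j:\theta_j\ge\theta_i\}$ is affordable. The set $\{j:\theta_j\ge\bar\theta\}$ contains $S^*\cup\{p^*\}$ and is not affordable. Hence $\theta_i>\bar\theta$, and $A\subseteq S^*$ at all times.

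*First term of (5).* The vector $x$ chosen after phase $r$ maximizes $\sum_{i\notin A}\hat\theta_ix_i$ over the points of $\mathcal X$ that equal 1 on $A$. Since $x^*$ is such a point,
$$\theta\cdot(x^*-x)\le e_r\|x^*-x\|_1\le2Ke_r.$$
If $e_r<\Delta/2$, the new ordering lists the arms with means above, equal to, and below $\bar\theta$ in that order. Its pivot then has mean $\bar\theta$, and $x$ is optimal by (1). Taking $r=N_k$ proves the second claim of the lemma.

The plan chosen after phase $r$ is used for at most $2r$ sweeps of the epoch. By (6), $\mathsf Ee_r=O(M\sqrt{K/r})$ and $\mathsf Ee_r^4=O(MK^2/r^2)$. Therefore
$$r\,\mathsf E\big[e_r\mathbf 1\{e_r\ge\Delta/2\}\big]=O\Big(M\min\Big\{\sqrt{Kr},\frac{K^2}{r\Delta^3}\Big\}\Big).$$
Summing over powers of two, with a split at $r=K/\Delta^2$, gives $O(MK/\Delta)$. So the first term contributes $O(MK^2\ell/\Delta)$.

*Second term of (5).* This term vanishes while holding. After phase $r$, each arm $i$ left in $S\setminus A$ has $\theta_i-\theta_p\le4\epsilon_r$, where $p$ is the new pivot. If $4\epsilon_r<\Delta$, then $\theta_p=\bar\theta$, and so $\theta_i-\theta_p\le0$. The total contribution is thus at most
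$$\sum_{r:\,4\epsilon_r\ge\Delta}2r\cdot s\cdot4\epsilon_r=8s\sum_{r\le32K\ln N_k/\Delta^2}\sqrt{2Kr\ln N_k}=O\Big(\frac{Ks\ln N_k}{\Delta}\Big),$$
where $r$ runs over the phases. □

Let $E_k$ be the event that $W(P_a,\hat P_a)\le w_k$ for all probes held in epoch $k$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathsf P(\|\hat F-F\|_\infty>w)\le2e^{-2Nw^2}$ for $N$ independent samples (Massart, 1990). Hence $\mathsf P(E_k^c)\le4MN_k^{-4}$.

*Epochs without learning.* On $E_{k-1}$ the true instance is plausible, so a suboptimal plan cannot pass. Thus epoch $k$ skips learning and holds a suboptimal plan with probability at most $4MN_{k-1}^{-4}=4MN_k^{-2}$. Its cost is then at most $K\ell N_k$. These epochs contribute $O(MK\ell)$ in total.

*Late learning.* Suppose $\kappa>0$ and put $\tau=(3K/(\kappa\Delta))^4$. If $N_k\ge\tau$, then $\ln N_k\le\sqrt{N_k}$ gives $2\epsilon_{N_k}<\Delta$ and $2w_k<\kappa$.

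Let $F_k$ be the event that $E_k$ occurs and epoch $k$ holds $x^*$. By Lemma C.1 and the preceding paragraph, $\mathsf P(F_k^c)=O(M/N_k)$. On $F_k$, every plausible instance has probe laws within $2w_k<\kappa$ of the true ones, so the test passes. The learning epochs that follow such tests cost at most
$$\sum_kO(M/N_k)\,\Gamma_{k+1}=O(M^2K^2\ell/\Delta).$$

*Early learning.* Set $\tau=\infty$ if $\kappa=0$. Every remaining epoch begun by time $T$ has $k=1$ or $N_{k-1}\le\min\{T,\tau\}$. There are $O(\ln\Lambda)$ such epochs, and their values of $\ln N_k$ sum to $O(\Lambda)$. Adding their bounds $\Gamma_k$ and using $\ell\le4M/\rho$ completes the proof. □

## D. Proof of Theorem 3.4

The set $\{i\}$ is affordable exactly when $\sum_{j\ne i}c_j\le K-1$. So the displayed condition is equivalent to $s=0$.

Suppose $s=0$. Then $S^*=\emptyset$, and the probes compare every arm with the reference arm. If all probe laws of $\nu'$ are at distance less than $\Delta/(4K)$ from those of $\nu$, every difference of two means changes by less than $\Delta$. Arm $p^*$ stays best, so $x^*$ stays optimal. Hence $\kappa\ge\Delta/(4K)$, and Theorem 3.3 gives bounded regret.

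Suppose $s\ge1$. Label the arms so that $\{1,\dots,s\}$ is affordable, and put $L=K-s$. Choose $0.6>\beta_1>\dots>\beta_M>0.4$.

Under $\nu$, the reward of arm $i$ is the average of $L+1$ independent coins. One coin has bias $\beta_i$. The other $L$ have bias $3/4$ if $i\le s$, and bias $1/4$ otherwise. The means strictly decrease, so $S^*=\{1,\dots,s\}$.

To obtain $\nu'$, lower the $L$ coins of arm 1 from $3/4$ to $1/4$, and raise one coin of each non-core arm from $1/4$ to $3/4$. Then:

- A free super-arm contains arm 1 and exactly $L$ non-core arms. Its multiset of coins is unchanged, so $\nu'$ is a twin.
- Arm 1 is the worst arm of $\nu'$, so $x^*$ is not optimal for $\nu'$.
- All arms have the same finite support under both instances, so all divergences are finite.
- The new means are distinct, because $(L+1)\theta'_i\in\beta_i+\frac14\mathbb Z$.

Proposition 3.1 now applies. □

## E. Proof of Theorem 3.5

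**Lemma E.1.** *Let $\nu$ have distinct means.*

*(i) If $\nu'\in\mathcal D^M$ has $P'_a=P_a$ for all $a\in\mathcal B(S^*)$, then $\nu'$ is a twin.*

*(ii) Suppose that for every twin $\nu'$ and every free $a$, the multisets $\{\theta'_i\}_{i\in a}$ and $\{\theta_i\}_{i\in a}$ coincide. Then $\kappa>0$.*

*Proof.* Let $q$ be the reference arm of $\mathcal B(S^*)$.

(i) Let $\psi_i$ be the ratio of the moment generating functions of $\nu'_i$ and $\nu_i$ on $\mathbb R$. Comparing the two probes of a non-core arm $j$ gives $\psi_j=\psi_q$. So $\prod_{i\in a}\psi_i$ is the same for all free $a$. It equals 1 for the probes, and hence for all free $a$.

(ii) Let $\nu'$ be a twin and let $j\ne q$ be a non-core arm. At least one such $j$ exists. Subtracting the multisets of its two probes gives
$$\delta_{\theta'_j}-\delta_{\theta'_q}=\delta_{\theta_j}-\delta_{\theta_q}\ne0.$$
So $\nu'$ keeps every non-core mean, and it can only permute the core means. The strict inequalities between core, pivot and remaining arms are preserved. Hence $x^*$ is optimal throughout a neighborhood of $\nu'$.

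If $\kappa=0$, there are instances for which $x^*$ is not optimal and whose probe laws converge to those of $\nu$. Since $\mathcal D^M$ is compact and convolution is continuous, a subsequence converges to a twin by (i). This is a contradiction. □

By Theorem 3.3, it suffices to prove $\kappa>0$ on the sets claimed.

**Proof of (a).** Let $\alpha<\beta$ be the extreme points of the support of $\mu$. Then $\mathcal D$ consists of the laws $\mu_\eta$ and the point masses $\delta_\alpha,\delta_\beta$. We show that a convolution of $K$ members of $\mathcal D$ determines their multiset. Lemma E.1(ii) then applies.

The function $\Phi(z)=\int e^{zx}\mu(dx)$ is entire, with $|\Phi(z)|\le e^{|z|}$. If it had no zero, Hadamard's theorem would make it the exponential of an affine function, and $\mu$ would be a point mass. Fix a zero $z_0$. For real $t$, let $o(t)$ be the order of vanishing of $\Phi$ at $z_0+t$.

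The transform of $\mu_\eta$ is $\Phi(z+\eta)/\Phi(\eta)$, and the transforms of point masses have no zeros. Suppose two multisets of size $K$ have the same convolution. Let $\eta_1<\dots<\eta_J$ be the real parameters whose multiplicities differ, with nonzero differences $\lambda_1,\dots,\lambda_J$. Comparing orders of vanishing gives
$$\sum_{j=1}^J\lambda_j\,o(t+\eta_j)=0\qquad\text{for all }t\in\mathbb R.$$

Assume $J\ge1$. Applied at $t-\eta_1$, this identity shows that $o(t)>0$ implies $o(t+\eta_j-\eta_1)>0$ for some $j\ge2$. Since $o(0)>0$, we must have $J\ge2$. We also obtain an infinite sequence $0<t_1<t_2<\cdots$ with $o(t_n)>0$, whose increments lie between $\eta_2-\eta_1$ and $\eta_J-\eta_1$.

The function $e^{-z}\Phi(z_0+z)$ is bounded and holomorphic on $\operatorname{Re}z>0$, and it is not identically zero. The zeros of such a function satisfy the Blaschke condition $\sum\operatorname{Re}z_n/(1+|z_n|^2)<\infty$. The zeros $t_n$ grow linearly in $n$ and violate it.

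Hence $J=0$. After the common factors are cancelled, the two multisets have equally many point masses, with equal total mean. Since $\alpha<\beta$, they agree.

**Proof of (b).** Near an instance with distinct means, $x^*$ is constant and $\kappa$ is continuous. So the instances with $\kappa>0$ form an open set.

Let $U\subset(0,1]$ be a finite set that contains 1 and is linearly independent over $\mathbb Q$. Consider instances with distinct means in which each $\nu_i$ is supported in $\{0\}\cup U$ and has atoms at 0 and 1. As $U$ varies, these instances are dense. The choice $U=\{1\}$ gives the stated Bernoulli instances. We show that all of them have $\kappa>0$.

Let $\nu'$ be a twin and let $a$ be free. Since $P_a$ has atoms at 0 and $K$, each $\nu'_i$ with $i\in a$ has atoms at 0 and 1. The atoms at 0 imply that each such $\nu'_i$ is supported within the support of $P_a$. That support is a finite set of nonnegative integer combinations of $U$.

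Encode the point $\sum_{v\in U}k_vv$ by the monomial $\prod_vz_v^{k_v}$. Linear independence makes this encoding well defined. It turns laws into real polynomials and convolution into multiplication.

Each $\nu_i$ becomes a polynomial of degree 1. The $K$ polynomials of $(\nu'_i)_{i\in a}$ are nonconstant and their product has degree $K$, so they too have degree 1. All these polynomials equal 1 at $(1,\dots,1)$. By unique factorization the two lists agree up to order, and Lemma E.1(ii) applies. □

## F. Proof of Theorem 3.6

### F.1. Upper bound

We show that every Bernoulli instance with distinct means and gap $\Delta$ has $\kappa\ge\gamma_K\Delta^{s+1}$, where $\gamma_K>0$ depends only on $K$. Then $\Lambda\le(s+2)\ln(1/\Delta)+O_K(1)$. The resulting bound in Theorem 3.3 decreases with the gap, and its first term dominates as $\Delta\to0$. This gives the upper bound.

Write $\lesssim$ for inequality up to a factor depending only on $K$, and $\|\cdot\|$ for the supremum norm on $[2,3]$. For $|b|\le K$, put
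$$Q_b(z)=\prod_{i\in b}(z-\theta_i).$$
On $[2,3]$ its values lie in $[1,3^K]$.

Let $\nu'$ be a Bernoulli instance whose probe laws are within $w$ of those of $\nu$. For a super-arm $a$ with feedback $Y$, independence gives $Q_a(z)=\mathsf E[(z-1)^Yz^{K-Y}]$. Hence $\|Q_a-Q'_a\|\lesssim w$ for every probe $a$. With $q$ the reference arm, the probe means also give
$$|(\theta_j-\theta_q)-(\theta'_j-\theta'_q)|\lesssim w\qquad(j\notin S^*).\tag{7}$$

Choose $j\notin S^*$ with $|\theta_j-\theta_q|\ge\Delta$. One can take $j=p^*$ if $q\ne p^*$, and any other non-core arm if $q=p^*$. Put $b=b_j$. We argue in three steps.

1. The identity $Q_{b\cup\{j\}}-Q_{b\cup\{q\}}=(\theta_q-\theta_j)Q_b$ and (7) give $\|Q_b-Q'_b\|\lesssim w/\Delta$.
2. The identity $z-\theta_q=Q_{b\cup\{q\}}/Q_b$ gives $|\theta_q-\theta'_q|\lesssim w/\Delta$. By (7), the same bound holds for every non-core arm.
3. The identity $Q_{S^*}=Q_b/Q_{b\setminus S^*}$ gives $\|Q_{S^*}-Q'_{S^*}\|\lesssim w/\Delta$.

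All norms on polynomials of degree at most $K$ are equivalent, so the last bound also holds on $[0,1]$. In particular, $|Q_{S^*}(\theta'_i)|\lesssim w/\Delta$ for $i\in S^*$.

Let $w\le\gamma_K\Delta^{s+1}$ with $\gamma_K$ small. Then each non-core mean moves by at most $\Delta/3$. For $i\in S^*$ we get $|Q_{S^*}(\theta'_i)|\le(\Delta/3)^{s}\le(\Delta/3)^{|S^*|}$, so $\theta'_i$ is within $\Delta/3$ of some original core mean. The core stays above the pivot, and the pivot stays above the other arms. Thus $x^*$ is optimal for $\nu'$, which proves the bound on $\kappa$.

### F.2. Lower bound

Fix $M,K,c$. Here $O(\cdot)$ refers to $\Delta\to0$ and may depend on them. Label the arms so that $S=\{1,\dots,s\}$ is affordable. Call the first $\lfloor s/2\rfloor$ arms *compensators*, and let $I$ be the rest of $S$. Put $J=\max\{1,\lfloor s/2\rfloor\}$.

**The instances.** The base instance has $\theta_l=\frac12+\Delta\xi_l$, where:

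- $\xi_l=Bl$ for each compensator $l$, with a large constant $B$ fixed below;
- the values $\xi_i$ for $i\in I$ are distinct points of $[1,2]$, one of which is 1;
- the arms $s+1,s+2,\dots$ have $\xi_l=0,-2,-4,\dots$.

Its core is $S$, its pivot is $s+1$, and its gap is $\Delta$. For each $i\in I$ we define an alternative with offsets $\xi^{(i)}$.

If $s=1$, add $2/K$ to every non-core offset and set $\xi^{(1)}_1=-1+2/K$.

If $s\ge2$, set $\xi^{(i)}_i=-1$, set $\xi^{(i)}_l=By_l$ for the compensators, and keep the other offsets. Here $y$ solves
$$\sum_{l=1}^Jy_l^k=\sum_{l=1}^Jl^k+\frac{\xi_i^k-(-1)^k}{B^k},\qquad k=1,\dots,J.$$
The power-sum map has an invertible Vandermonde Jacobian at $(1,\dots,J)$. For large $B$, the inverse function theorem gives a solution with $|By_l-Bl|\le H$, where $H$ depends only on $J$. Fix such a $B$ with $B>2H+2$ and $B\ge s(3+JH)^2$.

In both cases, the first $J$ power sums of the offsets in each free super-arm are unchanged. Each alternative has distinct means and places arm $i$ exactly $\Delta$ below arm $s+1$. The arms of $S\setminus\{i\}$ remain on top and stay in the core. Every other arm is at distance at least $\Delta$ from all the rest, so the gap is at least $\Delta$.

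**The divergences.** Let $\sigma_k(a)$ be the $k$th elementary symmetric polynomial in $(\xi_l)_{l\in a}$. The generating function of $P_a$ is
$$\prod_{l\in a}\Big(\frac{1+z}2+\Delta\xi_l(z-1)\Big)=\sum_{k=0}^K\Delta^k\sigma_k(a)(z-1)^k\Big(\frac{1+z}2\Big)^{K-k}.$$
With $\pi(y)=2^{-K}\binom Ky$, this gives
$$P_a(\{y\})=\pi(y)\Big(1+\Delta\sigma_1(a)\frac{2(2y-K)}K\Big)+O(\Delta^2).$$

For free $a$, Newton's identities show that $\sigma_1,\dots,\sigma_J$ are the same under the base instance and each alternative. Since $\mathrm{KL}\le\chi^2$, we get $\mathrm{KL}(P_a,P^{(i)}_a)=O(\Delta^{2J+2})$.

For any $a$, let $D_i(a)=\sum_{l\in a}(\xi^{(i)}_l-\xi_l)$. Since $\sum_y\pi(y)(2y-K)^2=K$,
$$\mathrm{KL}(P_a,P^{(i)}_a)\le\frac{4\Delta^2}KD_i(a)^2+O(\Delta^3).$$

If $a$ contains all compensators, then $|D_i(a)|\le3\cdot\mathbf 1\{i\notin a\}$. If $a$ omits one, then $\sum_{i\in I}D_i(a)^2\le s(3+JH)^2\le B\le g(a)/\Delta$. Either way, $\sum_{i\in I}D_i(a)^2\le9g(a)/\Delta$.

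A super-arm that is not free has $g(a)\ge\Delta$, which absorbs the $O(\Delta^3)$ terms. So for small $\Delta$ and every $a$,
$$\sum_{i\in I}\mathrm{KL}(P_a,P^{(i)}_a)\le\frac{37\Delta}Kg(a)+O(\Delta^{2J+2}).\tag{8}$$

**Conclusion.** Take $T=\lceil\Delta^{-2J-2}\rceil$. Let $R$ be the largest regret at time $T$ of a given uniformly fair policy on these instances. We may assume $R\le\Delta^{-3/2}$, since otherwise the claimed bound holds for small $\Delta$. Sum (4) over $i\in I$ with $\delta=\Delta$, and use (8) and (3):
$$\frac{37\Delta}K(R+M)\ge|I|\Big(2J-\frac12\Big)\ln\frac1\Delta-O(1).$$
Both $|I|$ and $2J-\frac12$ are at least $s/2$. Hence
$$R\ge(1-o(1))\frac{Ks^2}{148\,\Delta}\ln\frac1\Delta,$$
where the $o(1)$ term does not depend on the policy. □

## G. Proof of Theorem 4.1

In this appendix, constants and the meaning of "large $k$" may depend on the instance. Part (b) is Proposition 3.1.

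**Fairness and logarithmic regret.** An audit block has one probe, followed by a repeated request, and its requests sum to $\ell'u\ge\ell'c$. So the argument of Appendix B still gives uniform fairness. Define the cost of a block as $\ell'\theta\cdot(x^*-u)\ge0$. By Lemma C.1, an epoch $k$ with learning then has conditional expected cost $O(2^k)$, including its audit.

For large $k$, every positive probability $P_a(\{y\})$ exceeds $1/k$. Also, since there are finitely many plans, every plan within $1/k$ of optimal is optimal. So on $E_k$ a suboptimal plan again cannot pass. As in Appendix C, the epochs without learning cost $O(1)$ in total, and the regret is $O(\ln T)$. When the means are distinct, we again have $\mathsf P(F_k^c)=O(1/N_k)$.

**Proof of (a).** Let $O^*=\{(a,y):P_a(\{y\})>0\}$, which contains every $O_k$ almost surely. Call $O\subseteq O^*$ *conclusive* if $x^*$ is optimal for every twin that gives positive probability to all pairs in $O$. Supersets of conclusive sets are conclusive. Since the feedback takes finitely many values and there is no deceptive twin, $O^*$ is conclusive.

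We claim that for large $k$, on $F_k$, the test passes if and only if $O_k$ is conclusive.

For each of the finitely many inconclusive sets, fix a twin that witnesses this. For large $k$, if $O_k$ is inconclusive, its witness is plausible on $F_k$, and $x^*$ falls short of its optimum by more than $1/k$. The test then fails.

For the converse we use Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $f$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $f$ does, then $|h|\le C|f|^\alpha$ for some $C,\alpha>0$. On the product of simplices $\mathcal D^M$, take
$$f(\nu')=\max_{a\in\mathcal B(S^*)}W(P_a,P'_a),$$
and let $h(\nu')$ be the Euclidean distance to the set of twins. The hypothesis holds by Lemma E.1(i).

On $F_k$, every plausible $\nu'$ is therefore within $C(2w_k)^\alpha=o(1/k)$ of some twin $\nu''$. Feedback probabilities are Lipschitz in the instance, so $\nu''$ gives positive probability to all pairs in $O_k$. If $O_k$ is conclusive, $x^*$ is optimal for $\nu''$. It is then within $o(1/k)$ of optimal for $\nu'$, and the test passes. This proves the claim.

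Now let $k$ be large, and suppose test $k$ fails on $F_{k-1}\cap F_k$. Then $O_k$ is inconclusive, and so is its subset $O_{k-1}$. By the claim, test $k-1$ failed too, so epoch $k$ contained an audit. That audit selected every super-arm at least $2^k$ times and still missed a pair of $O^*$. This has probability $O(e^{-\gamma2^k})$ for some $\gamma>0$.

The expected cost of all epochs with learning is therefore at most
$$O(1)+\sum_kO(2^{k+1})\big(N_{k-1}^{-1}+e^{-\gamma2^k}\big)<\infty.\qquad\square$$
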